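# Double Q-Learning Beyond the Asymptotic Mean-Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Gupta, He, Ying and Srikant showed that Double Q-learning, with a doubled step size and averaged output, ties with Q-learning in asymptotic mean-squared error. We ask how far this tie extends, and who wins when it breaks. We consider the tabular algorithms with Markovian samples, a unique optimal policy, and the step-size condition of Weng et al. In mean-squared error the tie breaks at order $n^{-2}$, in favor of Q-learning whenever the asymptotic error is nonzero. In large deviations the tie survives. For small fixed $\varepsilon$, the exponentially small probabilities of an error exceeding $\varepsilon$ have ratio $1+O(\varepsilon+n^{-1/2})$, and the two algorithms make these errors on essentially the same data. A three-state example shows that the step-size threshold for this result is sharp. It also shows that the error exponent for learning the optimal policy can be arbitrarily worse for Double Q-learning.

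## 1 Introduction

Q-learning [2] estimates the optimal action values of a Markov Decision Process (MDP) from sampled transitions. Double Q-learning [3] counters its maximization bias by keeping two estimators and assigning each sample to one of them by a coin toss. Weng et al. [1] proved that if Double Q-learning doubles the step size and reports the average of its estimators, then the mean-squared errors of the two algorithms agree to order $1/n$. A tie at this order does not say which algorithm is more accurate. Nor does it say whether the second estimator protects against rare large overestimates. This paper answers both questions.

The comparison in [1] rests on the linearization of [4] and the Lyapunov equations of [5]. The latter work also gives an $n^{-2}$ term for linear recursions with additive noise. Finite-time upper bounds for Double Q-learning and a variant appear in [6, 7, 8], and its underestimation is studied in [3, 9]. Upper bounds, however, cannot order two algorithms.

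The closest work below the central limit scale is by Wang [10]. It couples synchronous Q-learning to temporal-difference (TD) learning for the optimal policy, identifies the displacement left by early wrong actions, and derives an Edgeworth expansion. We use the same reference process. Large deviation principles for stochastic approximation are given in [11] and its references. The result of [11] has logarithmic precision and assumes Lipschitz updates, whereas the Double Q-learning update is discontinuous. We know of no earlier comparison of the two algorithms at second order or at the large deviation scale.

We make three contributions.

**(1) Q-learning wins at second order.** The excess mean-squared error of averaged Double Q-learning is $(\operatorname{Tr}\Gamma+o(1))/n^2$, where $\Gamma\succeq0$ solves a Lyapunov equation. The reason is that, after linearization, Q-learning is exactly the conditional expectation of Double Q-learning given the data.

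**(2) The algorithms make the same large errors.** Given that one algorithm errs by more than $\varepsilon$ in a fixed direction, the other does too, with probability $1-O(\varepsilon+n^{-1/2})$. This holds for fixed small $\varepsilon$, where the conditioning event is exponentially rare.

**(3) The equivalence has limits.** Statement (2) fails below the step-size threshold of [1], although that threshold is twice what the first-order theory needs. It also fails for the event of selecting a wrong policy.

## 2 Q-learning and Double Q-learning

Consider a finite MDP with discount factor $\gamma\in[0,1)$, finitely supported rewards, and set of state-action pairs $\mathcal X$. Let $Q^*$ and $V^*$ be its optimal value functions. We assume that the optimal policy $\pi^*$ is unique. We write $\pi_\theta$ for the greedy policy of $\theta\in\mathbb R^{\mathcal X}$, with ties broken by a fixed rule.

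The samples $Z_n=(X_n,R_n,S'_n)$ form an irreducible, aperiodic Markov chain on a finite set, with stationary law $\nu$. Given $X_n$ and the past, the reward $R_n$ and next state $S'_n$ follow the law of the MDP. Every pair $x$ has stationary probability $\mu(x)>0$. This covers both independent sampling and a trajectory of a fixed behavioral policy.

The step size is $\alpha_n=g/n$. All estimators start from the same deterministic vector at a time $n_0\ge2g$, and both algorithms see the same samples.

### 2.1 Q-learning

With $e_x$ denoting a coordinate vector, the update is

$$\theta_{n+1}=\theta_n+\alpha_ne_{X_n}\big(R_n+\gamma\max_a\theta_n(S'_n,a)-\theta_n(X_n)\big).$$

### 2.2 Double Q-learning

Let $\xi_n$ be independent fair signs, independent of the samples. Double Q-learning with step size $2\alpha_n$ is

$$\begin{aligned}
\theta^A_{n+1}&=\theta^A_n+(1+\xi_n)\alpha_ne_{X_n}\big(R_n+\gamma V^A_n-\theta^A_n(X_n)\big),&V^A_n&=\theta^B_n(S'_n,\pi_{\theta^A_n}(S'_n)),\\
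\theta^B_{n+1}&=\theta^B_n+(1-\xi_n)\alpha_ne_{X_n}\big(R_n+\gamma V^B_n-\theta^B_n(X_n)\big),&V^B_n&=\theta^A_n(S'_n,\pi_{\theta^B_n}(S'_n)).
\end{aligned}$$

Its output is $\bar\theta_n=(\theta^A_n+\theta^B_n)/2$. Since $2\alpha_n\le1$, all estimators are bounded by a deterministic constant.

### 2.3 Linear Stochastic Approximation

For $z=(x,R,s')$, put $\phi=e_x$, $\phi'=e_{(s',\pi^*(s'))}$ and $\theta^*=Q^*$. Define

$$A(z)=\phi(\gamma\phi'-\phi)^\top,\qquad K(z)=\phi(\gamma\phi'+\phi)^\top,\qquad b(z)=\phi R+A(z)\theta^*.\tag{1}$$

We write $A_k,K_k,b_k$ for their values at $Z_k$, and use bars for stationary means. By the Bellman equation, $(b_k)$ is a martingale difference sequence. Let $B=\mathbb E_\nu[bb^\top]$.

Let $-\lambda$ be the largest real part of an eigenvalue of $\bar A$ or $-\bar K$. Gershgorin's theorem gives $\lambda\ge(1-\gamma)\min_x\mu(x)$. The threshold used in [1] is

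$$g_0=1/\lambda .$$

Set $q_n=\theta_n-\theta^*$, $y_n=\bar\theta_n-\theta^*$ and $d_n=(\theta^A_n-\theta^B_n)/2$. Call step $k$ *wrong* if one of $\theta_k,\theta_k^A,\theta_k^B$ has a greedy policy other than $\pi^*$. Adding and subtracting the updates gives

$$\begin{aligned}
q_{k+1}&=(I+\alpha_kA_k)q_k+\alpha_k(b_k+r^q_k),\\
y_{k+1}&=(I+\alpha_kA_k)y_k+\alpha_k(b_k-\xi_kK_kd_k+r^y_k),\\
d_{k+1}&=(I-\alpha_kK_k)d_k+\alpha_k\big(\xi_k(b_k+A_ky_k)+r^d_k\big).
\end{aligned}\tag{2}$$

The residuals $r^q_k,r^y_k,r^d_k$ are bounded, and they vanish unless step $k$ is wrong.

The *linearized recursions* of [1] are (2) without the residuals. They make sense for arbitrary feature vectors $\phi=\phi(x)$ and $\phi'=\phi(s',\pi^*(s'))$ in (1), with $\theta^*$ defined by $\mathbb E_\nu b=0$.

## 3 Main Results

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm and its operator norm. Let $\mathcal D$ be the $\sigma$-field of all samples, and let $\mathcal F_k=\sigma(Z_i,\xi_i:i\le k)$. Positive constants $C,c$ may change from line to line. They may depend on the model, the initial conditions, $g$ and other fixed parameters, but not on time indices or on $\varepsilon$.

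For a matrix function $M(z)$, let

$$\Pi_{n,k}=(I+\alpha_{n-1}M(Z_{n-1}))\cdots(I+\alpha_kM(Z_k)).$$

We write $G_{n,k}$ for this product when $M=A$, and $H_{n,k}$ when $M=-K$. In the tabular case $G_{n,k}$ is nonnegative and dominates $H_{n,k}$ entrywise in absolute value. Its row sums are at most one, so $\|H_{n,k}\|\le\|G_{n,k}\|\le1$. All lemmas are proved in the appendix.

**Lemma 1.** *The following hold uniformly over the state of the chain at the starting time.*

*(a) For every $\Lambda>1$ and $\eta>0$,*

$$\mathbb P\Big(\max_{m\le k\le n\le\Lambda m}\|\Pi_{n,k}-(n/k)^{g\bar M}\|>\eta\Big)\le Ce^{-cm}.$$

*(b) If $\kappa>0$ and $\kappa I+g\bar M$ is Hurwitz, then $\mathbb E\|\Pi_{n,k}\|^p\le C_p(k/n)^{p\kappa}$ for every $p\ge1$.*

**Lemma 2.** *For all $g,\eta>0$, we have $\mathbb P(\|q_n\|+\|y_n\|+\|d_n\|>\eta)\le Ce^{-cn}$. In particular, step $n$ is wrong with probability at most $Ce^{-cn}$.*

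Whenever $g>g_0$, we fix $\kappa\in(1,g\lambda)$. Lemma 1(b) then applies to both $G$ and $H$.

Our reference process is the error of TD learning for $\pi^*$, started at the truth:

$$L_{n,m}=\sum_{k=m}^{n-1}\alpha_kG_{n,k+1}b_k,\qquad L_n=L_{n,n_0}=G_{n,m}L_m+L_{n,m}.$$

It is bounded by $\max_z\|b(z)\|/(1-\gamma)$.

Finally, for $g>g_0$, let $\Sigma,\Omega,\Gamma$ be the unique solutions of

$$\begin{aligned}
(\tfrac12I+g\bar A)\Sigma+\Sigma(\tfrac12I+g\bar A)^\top+g^2B&=0,\\
(\tfrac12I-g\bar K)\Omega+\Omega(\tfrac12I-g\bar K)^\top+g^2B&=0,\\
(I+g\bar A)\Gamma+\Gamma(I+g\bar A)^\top+g^2\,\mathbb E_\nu[K\Omega K^\top]&=0.
\end{aligned}\tag{3}$$

The first two equations occur in [1]. There $\Sigma$ is the common asymptotic covariance of the tabular estimators $\theta_n$ and $\bar\theta_n$, and $\Omega$ is that of $d_n$. The third equation describes the difference between the algorithms. In integral form,

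$$\begin{gathered}
\Sigma=g^2\!\int_0^1t^{-g\bar A}B\,t^{-g\bar A^\top}\frac{dt}{t^2},\qquad
\Omega=g^2\!\int_0^1t^{g\bar K}B\,t^{g\bar K^\top}\frac{dt}{t^2},\\
\Gamma=g^2\!\int_0^1t^{-g\bar A}\,\mathbb E_\nu[K\Omega K^\top]\,t^{-g\bar A^\top}\frac{dt}{t^3}.
\end{gathered}\tag{4}$$

### 3.2 Comparison of Mean-Squared Errors

**Theorem 1.** *Let $g>g_0$.*

*(a) The tabular algorithms satisfy*

$$\lim_{n\to\infty}n^2\big(\mathbb E|\bar\theta_n-\theta^*|^2-\mathbb E|\theta_n-\theta^*|^2\big)=\operatorname{Tr}\Gamma,$$

*and $\operatorname{Tr}\Gamma>0$ unless $B=0$.*

*(b) The same holds for the linearized recursions with arbitrary features, provided $\lambda>0$. For these recursions, moreover, $\mathbb E[\bar\theta_n\mid\mathcal D]=\theta_n$ for every $n$.*

**Remark 1.** Part (b) says that linearized Q-learning is the Rao–Blackwellization of linearized Double Q-learning. By Jensen's inequality it is at least as good at every time, under every convex loss. Part (a) shows that maximization bias is forgotten too quickly to reverse the ordering of mean-squared errors.

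**Remark 2.** In the tabular case $B=0$ exactly when $\Sigma=0$. Otherwise $\operatorname{Tr}\Gamma/\operatorname{Tr}\Sigma$ plays the role of the deficiency of Hodges and Lehmann [12]. For one state and one action,

$$\Gamma=\frac{g^4(1+\gamma)^2B}{(2g(1+\gamma)-1)(2g(1-\gamma)-2)}.$$

**Proof of Theorem 1.** Put $r_k=r_k^y-r_k^q$. By (2), $y_n-q_n=U_n+\zeta_n$, where

$$U_n=-\sum_{k<n}\alpha_k\xi_kG_{n,k+1}K_kd_k,\qquad \zeta_n=\sum_{k<n}\alpha_kG_{n,k+1}r_k .$$

Given $\mathcal D$, the vector $d_k$ depends only on the coins before time $k$. Thus $U_n$ is conditionally a sum of martingale differences, and $\mathbb E[U_n\mid\mathcal D]=0$. Since $q_n$ is $\mathcal D$-measurable,

$$\mathbb E|y_n|^2-\mathbb E|q_n|^2=\mathbb E|U_n+\zeta_n|^2+2\,\mathbb E[q_n^\top\zeta_n].$$

Lemmas 1 and 2 give $\|\zeta_n\|_{L^2}=O(n^{-\kappa})=o(1/n)$. For the limit in (a), it remains to show that $n^2\mathbb E[U_nU_n^\top]\to\Gamma$ and that $\mathbb E[q_n^\top\zeta_n]=o(n^{-2})$.

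*Step 1: the coin term.* Since $d_{n_0}=0$,

$$d_k=\sum_{i<k}\alpha_iH_{k,i+1}\big(\xi_ib_i+\xi_iA_iy_i+r_i^d\big).$$

Let $d_k^0$ be the part involving $b_i$. The part involving $r_i^d$ is $O(k^{-\kappa})$ in $L^4$. By Burkholder's inequality given $\mathcal D$, the squared $L^4$ norm of the middle part is at most

$$C\sum_{i<k}i^{-2}(i/k)^{2\kappa}\|y_i\|_{L^8}^2.$$

This is $o(1/k)$, because $\|y_i\|_{L^8}\to0$ by Lemma 2. Replacing $d_k$ by $d_k^0$ therefore changes $U_n$ by a vector whose second moment is

$$\sum_{k<n}k^{-2}(k/n)^{2\kappa}\,o(1/k)=o(n^{-2}).$$

The last equality uses $\kappa>1$.

Next,

$$\Omega_k:=k\,\mathbb E[d_k^0d_k^{0\top}\mid\mathcal D]=k\sum_{i<k}\alpha_i^2H_{k,i+1}b_ib_i^\top H_{k,i+1}^\top\longrightarrow\Omega\quad\text{in }L^2.$$

To see this, truncate at $i=\tau k$. By Lemma 1(b), the terms with $i<\tau k$ contribute $O(\tau^{2\kappa-1})$ in $L^2$. For fixed $\tau$, the sum of the other terms is bounded. By Lemma 1(a) and the law of large numbers, it converges in probability to the part of the integral (4) over $[\tau,1]$. Now let $\tau\to0$.

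By orthogonality of martingale differences,

$$n^2\mathbb E[U_nU_n^\top]=\frac{g^2}{n}\sum_{k<n}(n/k)^3\,\mathbb E\big[G_{n,k+1}K_k\Omega_kK_k^\top G_{n,k+1}^\top\big]+o(1).$$

The same truncation, now with error $O(\tau^{2\kappa-2})$, shows that the right side converges to $\Gamma$.

*Step 2: the cross term.* Fix $k<n$ and write

$$q_n=\Big(G_{n,k+1}q_{k+1}+\sum_{k<i<n}\alpha_iG_{n,i+1}r_i^q\Big)+\sum_{k<i<n}\alpha_iG_{n,i+1}b_i .$$

The bracket is $O((k/n)^\kappa)$ in $L^2$. It therefore contributes $O((k/n)^{2\kappa}e^{-ck})$ to $\mathbb E[q_n^\top G_{n,k+1}r_k]$. With $P_j=G_{n,j}^\top G_{n,j}$, the $i$th remaining term contributes

$$\alpha_i\,\mathbb E\big[b_i^\top P_{i+1}(I+\alpha_iA_i)\,G_{i,k+1}r_k\big].\tag{5}$$

Let $j=\min(n,i+\lceil C_1\log i\rceil)$, with $C_1$ large. Then $\|G_{j,i+1}-I\|\le C(\log i)/i$. Also $\mathbb E[P_j\mid Z_j=z]=O((i/n)^{2\kappa})$ for every $z$, and $P_n=I$. Geometric mixing between times $i$ and $j$ now gives a deterministic matrix $\bar P_i$ such that

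$$\big\|\mathbb E[P_{i+1}(I+\alpha_iA_i)\mid\mathcal F_i]-\bar P_i\big\|\le C(i/n)^{2\kappa}\,\frac{\log i}{i}.$$

The matrix $\bar P_i$ contributes zero to (5), since $\mathbb E[b_i\mid\mathcal F_{i-1}]=0$ and $G_{i,k+1}r_k$ is $\mathcal F_{i-1}$-measurable. So (5) is at most

$$Ci^{-2}(\log i)(i/n)^{2\kappa}(k/i)^\kappa e^{-ck}$$

in absolute value. Summing over $i$, and then over $k$ with weights $\alpha_k$, gives

$$\mathbb E[q_n^\top\zeta_n]=O(n^{-1-\kappa}\log n)=o(n^{-2}).$$

*Step 3: positivity.* If $B\ne0$, then (4) shows that $\Omega$ is positive semidefinite and nonzero. Since $\bar K$ is invertible, $\mathbb E_\nu[K\Omega K^\top]\succeq\bar K\Omega\bar K^\top\ne0$. Hence $\operatorname{Tr}\Gamma>0$, again by (4).

*Step 4: arbitrary features.* Without residuals, $\zeta_n=0$. This proves the conditional identity and makes Step 2 unnecessary. Step 1 needs only Lemma 1 and $\|y_n\|_{L^8}\to0$. For the latter, note that $(y_n,d_n)$ follows a linear recursion driven by the finite chain $(Z_n,\xi_n)$. Its mean matrix is $\operatorname{diag}(\bar A,-\bar K)$, and its forcing $(b_n,\xi_nb_n)$ is bounded with stationary mean zero. Unrolling this recursion and truncating as in Step 1 shows that it tends to zero in every $L^p$. ∎

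### 3.3 Comparison of Tail Probabilities

For $u\in\mathbb R^{\mathcal X}$, define the events

$$E^Q_{n,\varepsilon}=\{u^\top(\theta_n-Q^*)>\varepsilon\},\qquad E^D_{n,\varepsilon}=\{u^\top(\bar\theta_n-Q^*)>\varepsilon\}.$$

For $u=e_x$, these are the events of overestimating $Q^*(x)$ by more than $\varepsilon$.

**Theorem 2.** *Let $g>g_0$ and $u^\top\Sigma u>0$. There are $\varepsilon_0,c,C,N>0$ such that, for all $n\ge N$ and $0\le\varepsilon\le\varepsilon_0$, the symmetric difference of the two events satisfies*

$$\mathbb P\big(E^Q_{n,\varepsilon}\,\triangle\,E^D_{n,\varepsilon}\big)\le C(\varepsilon+n^{-1/2})\,\mathbb P(E^Q_{n,\varepsilon}).$$

*In particular,*

$$\left|\frac{\mathbb P(E^D_{n,\varepsilon})}{\mathbb P(E^Q_{n,\varepsilon})}-1\right|\le C(\varepsilon+n^{-1/2}).$$

*In the same range, $e^{-C(1+n\varepsilon^2)}\le\mathbb P(E^Q_{n,\varepsilon})\le Ce^{-cn\varepsilon^2}$.*

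**Remark 3.** For every sufficiently small fixed $\varepsilon$, the two probabilities have the same exponential rate, and they do not even differ by a power of $n$. Averaged Double Q-learning avoids at most a fraction $O(\varepsilon+n^{-1/2})$ of the overestimates of Q-learning.

**Remark 4.** Equal covariances give this comparison only for $\varepsilon$ of order $n^{-1/2}$. For fixed $\varepsilon$, we must show that the algorithms stay within $O(1/n)$ of each other even on exponentially unlikely data. This is the content of the next lemma.

**Lemma 3.** *Let $g>g_0$. There are $a,C>0$ such that, for every $n$, every function $f$ that is $a$-Lipschitz for $\|\cdot\|$, and $v\in\{q,y\}$,*

$$\mathbb E\exp\big(nf(L_n)+an\|v_n-L_n\|\big)\le C\,\mathbb E\exp\big(nf(L_n)\big).$$

We also need to know that a large error of $L_n$ seldom lies within $O(1/n)$ of the threshold.

**Lemma 4.** *Let $g>g_0$, $u^\top\Sigma u>0$ and $a>0$, and put $W=nu^\top L_n$. There are $\varepsilon_0,c,C,N>0$ such that, for $n\ge N$ and $0\le\varepsilon\le\varepsilon_0$,*

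$$\mathbb E\,e^{-a|W-n\varepsilon|}\le C(\varepsilon+n^{-1/2})\,\mathbb P(W>n\varepsilon),$$

*and $e^{-C(1+n\varepsilon^2)}\le\mathbb P(W>n\varepsilon)\le Ce^{-cn\varepsilon^2}$.*

**Proof of Theorem 2.** Rescale so that $\sum_x|u(x)|=1$, and let $E^L=\{W>n\varepsilon\}$. Fix $v\in\{q,y\}$. If exactly one of $E^L$ and $\{u^\top v_n>\varepsilon\}$ occurs, then $n\|v_n-L_n\|\ge|W-n\varepsilon|$. Apply Lemma 3 with $f(w)=-a|u^\top w-\varepsilon|$, and then Lemma 4:

$$\begin{aligned}
\mathbb P\big(E^L\triangle\{u^\top v_n>\varepsilon\}\big)&\le\mathbb E\,e^{an\|v_n-L_n\|-a|W-n\varepsilon|}\\
&\le C\,\mathbb E\,e^{-a|W-n\varepsilon|}\le C(\varepsilon+n^{-1/2})\,\mathbb P(E^L).
\end{aligned}$$

Decrease $\varepsilon_0$ and increase $N$ so that $C(\varepsilon+n^{-1/2})\le1/2$. The case $v=q$ then places $\mathbb P(E^Q_{n,\varepsilon})$ within a factor two of $\mathbb P(E^L)$. The triangle inequality for symmetric differences completes the proof. ∎

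## 4 Limits of the Equivalence

Theorem 2 asks for a large gain $g$ and a small error $\varepsilon$. We now show what can happen otherwise, using the underestimation mechanism identified in [3].

Take $\gamma=1/2$, states $1,2,\bot$, initial vector zero, and independent samples from the following model, where $\rho\ge0$ and $\delta>0$.

| Pair | Sampling probability | Next state | Reward | $Q^*$ |
|---|---|---|---|---|
| $x_1=(1,\text{go})$ | $1/6$ | $2$ | $\pm\rho$, equally likely | $0$ |
| $x_2=(1,\text{stop})$ | $1/6$ | $\bot$ | $-\delta$ | $-\delta$ |
| $x_3=(2,\text{safe})$ | $1/6$ | $\bot$ | $0$ | $0$ |
| $x_4=(2,\text{risky})$ | $1/6$ | $\bot$ | $1$ or $-3$, equally likely | $-1$ |
| $x_5=(\bot,\text{stay})$ | $1/3$ | $\bot$ | $0$ | $0$ |

The matrices $\bar A$ and $\bar K$ are triangular, and $g_0=6$. The first-order Lyapunov equations need only $g>3$.

**Theorem 3.** *In this example the following hold.*

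*(a) Let $3<g<6$ and $\delta=1$. There is $\rho>0$ such that, with $u=-e_{x_1}$, there are arbitrarily small $\varepsilon>0$ with*

$$\limsup_{n\to\infty}\frac1n\log\frac{\mathbb P(E^D_{n,\varepsilon})}{\mathbb P(E^Q_{n,\varepsilon})}>0.$$

*(b) Let $g>0$, $\rho=0$ and $0<\delta<1/5$. There are $C,c>0$, independent of $\delta$, such that for all sufficiently large $n$,*

$$\mathbb P(\pi_{\theta_n}\ne\pi^*)\le Ce^{-cn},\qquad\mathbb P(\pi_{\bar\theta_n}\ne\pi^*)\ge e^{-4(5\delta)^{6/g}n}.$$

**Remark 5.** By (a), the threshold $g_0$ in Theorem 2 cannot be replaced by any smaller multiple of $g_0$. By (b), the ratio of the policy error exponents is unbounded as $\delta\to0$, even with the state space, the discount factor and $g>g_0$ fixed.

**Proof of Theorem 3.** The entries $x_3$ and $x_5$ remain zero in every estimator. Hence $\max_a\theta_n(2,a)\ge0$, and so $\theta_n(x_1)\ge L_n(x_1)$. In this proof we abbreviate $L_n(x_1)$ and $L_{n,m}(x_1)$ to $L_n$ and $L_{n,m}$. Then

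$$L_n=p_{n,m}L_m+L_{n,m},\qquad|L_m|\le\rho,\qquad p_{n,m}=\prod_{m\le k<n}(1-\alpha_k\mathbf 1\{X_k=x_1\}).$$

*An unlucky start.* For large $m$, prescribe the samples and coins before time $m$ as follows.

1. Update $\theta^A(x_4)$ once with reward $1$, so that $\theta^A$ prefers the risky action.
2. Update $\theta^B(x_4)$ with reward $-3$ until it is at most $-2$.
3. Update $\theta^A(x_1)$ with reward $-\rho$ until it is at most $-1/2$. Its target is at most $-1$.
4. Update $\theta^A(x_4)$ with reward $-3$ until it is at most $-2$.
5. Sample $x_5$ until time $m$.

The first four stages finish in finite time because $\sum\alpha_k=\infty$. This start has probability at least $24^{-m}$, and it leaves $\theta_m^B(x_1)=0$.

Condition on this start, and on all later pairs, coins and rewards at $x_1$. Let $N_k$ be the sum of $2\alpha_i(R_i+1)$ over the updates of $\theta^A(x_4)$ in $[m,k)$. Then $\theta^A_k(x_4)+1-N_k$ is a convex combination of its negative initial value and the numbers $-N_i$. Thus $\theta_k^A(x_4)+1\le2\sup_i|N_i|$. Kolmogorov's inequality gives $\mathbb P(\sup_i|N_i|\ge1/2)\le C/m$, and the same argument applies to $\theta^B$.

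So, with conditional probability at least $1/2$, both estimators prefer the safe action at all times after $m$. In that case $\bar\theta_n(x_1)$ equals $\hat y_n$, the average obtained by using the target $R_k$ in every later update at $x_1$. The variable $\hat y_n$ is fixed by our conditioning. Its mean over the later coins is at most $L_{n,m}-p_{n,m}/4$.

*Part (b).* Take $m=\lceil tn\rceil$ with $t=(5\delta)^{6/g}$. Then

$$\hat y_n\le-\frac14\prod_{m\le k<n}\big(1-2\alpha_k\mathbf 1\{X_k=x_1,\xi_k=1\}\big).$$

By Lemma 1(a), the right side converges in probability to $-t^{g/6}/4=-5\delta/4$. Since $\bar\theta_n(x_2)\ge-\delta$, the policy is wrong with probability at least $24^{-m}/4$ for large $n$. This gives the lower bound, as $\log24<4$.

For Q-learning, $\theta_n(x_1)\ge0>\theta_n(x_2)$ once $x_2$ has been sampled. Its error probability is therefore at most $(5/6)^{n-n_0}+\mathbb P(\theta_n(x_4)\ge0)$. This does not depend on $\delta$, and it is exponentially small by Lemma 2.

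*Part (a).* Let $\rho\le1/8$ and $\tau>0$. Let $\tilde{\mathbb P}$ have density proportional to $e^{-n\tau L_n}$. The unlucky start and Jensen's inequality over the coins give

$$\frac{\mathbb E\,e^{-n\tau\bar\theta_n(x_1)}}{\mathbb E\,e^{-n\tau L_n}}\ge\frac12\,24^{-m}\;\tilde{\mathbb E}\,e^{n\tau p_{n,m}/8}.\tag{6}$$

We choose $m$ so that the last factor outweighs $24^{-m}$. Fix $\kappa'\in(g/6,1)$ and an integer $J\ge1$ with $\tau2^{J(1-\kappa')}\ge80$. Put $m_j=\lceil n2^{-j}\rceil$ and $v_j=n\tau p_{n,m_j}/m_j$.

Call $j$ *fast* if $p_{m_j,m_{j+1}}<2^{-\kappa'}$. By Lemma 1(a), this has $\mathbb P$-probability at most $Ce^{-c_1m_j}$, where $c_1$ does not depend on $\rho$ or $\tau$. If no $j<J$ is fast, then $v_J\ge40$ for large $n$.

On $\{v_j<40\}$ we have $n\tau|L_n-L_{n,m_j}|\le40\rho m_j$. Moreover, whether $j$ is fast is independent of $(v_j,L_{n,m_j})$. Replacing $L_n$ by $L_{n,m_j}$, using independence, and replacing it back gives

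$$\tilde{\mathbb P}(j\text{ is fast},\ v_j<40)\le Ce^{(80\rho-c_1)m_j}.$$

Fix $0<\rho<\min(1/8,c_1/80)$. Then $\tilde{\mathbb P}(\max_{0\le j\le J}v_j\ge40)\to1$. For large $n$, some $j\le J$ therefore has $\tilde{\mathbb P}(v_j\ge40)\ge1/(2J+2)$. Taking $m=m_j$ in (6), and using $e^5/24>e$, we obtain

$$\mathbb E\,e^{-n\tau\bar\theta_n(x_1)}\ge\frac{e^{n2^{-J}}}{4J+4}\;\mathbb E\,e^{-n\tau L_n}.\tag{7}$$

Suppose that the limsup in (a) is nonpositive for all $\varepsilon\in(0,\varepsilon_1]$. For each such $\varepsilon$, the bound $\theta_n(x_1)\ge L_n$ and Markov's inequality give

$$\mathbb P(E^D_{n,\varepsilon})\le e^{o(n)-n\tau\varepsilon}\,\mathbb E\,e^{-n\tau L_n}.$$

By Lemma 2 and boundedness, we can choose $\tau$ so small that $E^D_{n,\varepsilon_1}$ contributes $O(1)$ to the left side of (7). Also $\mathbb E\,e^{-n\tau L_n}\ge1$, since $\mathbb EL_n=0$. Partitioning $[0,\varepsilon_1]$ with mesh $\eta$ now bounds the left side of (7) by $e^{n\tau\eta+o(n)}\,\mathbb E\,e^{-n\tau L_n}$. This contradicts (7) when $\tau\eta<2^{-J}$. ∎

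## 5 Conclusion

Above the threshold $g_0$, averaged Double Q-learning is Q-learning plus a perturbation of order $1/n$. The perturbation increases the mean-squared error by an explicit amount, but it changes only a small fraction of the exponentially rare estimation errors near $Q^*$. Below the threshold, or when the criterion is the learned policy, Double Q-learning can fail exponentially more often.

These statements concern large $n$ in a fixed MDP, so they do not conflict with the gains observed early in training in [1]. We have not treated the boundary case $g=g_0$, tied optimal actions, or the nonlinear algorithms with general features.

## Appendix A: Proof of Lemmas

We use one standard estimate throughout. If $\psi$ has stationary mean zero for a finite irreducible chain $(Y_i)$, then from any initial state, and for all $\eta>0$ and $m\ge1$,

$$\mathbb P\Big(\max_{j\le m}\Big\|\sum_{i=1}^j\psi(Y_i)\Big\|>\eta m\Big)\le Ce^{-c\eta^2m}.\tag{8}$$

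Indeed, the Poisson equation writes the sum as a bounded term plus a martingale with bounded increments, and the maximal Azuma inequality applies. The chain in (8) may consist of windows of $(Z_i)$ of a fixed length.

### A.1 Proof of Lemma 1

Let $\bar\Pi$ be the product with $\bar M$ in place of $M(Z_j)$. On $[m,\Lambda m]$ all products are bounded, and $\bar\Pi_{n,k}=(n/k)^{g\bar M}+O(1/m)$. Moreover,

$$\Pi_{n,k}-\bar\Pi_{n,k}=\sum_{j=k}^{n-1}\alpha_j\bar\Pi_{n,j+1}\big(M(Z_j)-\bar M\big)\Pi_{j,k}.$$

The linear maps $X\mapsto\alpha_j\bar\Pi_{n,j+1}X\Pi_{j,k}$ have norm $O(1/m)$, and they change by $O(1/m^2)$ from one $j$ to the next. Summation by parts and (8) prove (a).

For (b), choose an integer $\Lambda\ge2$ with $\|\Lambda^{g\bar M}\|\le\Lambda^{-\kappa}/2$. Call $[m,\Lambda m)$ *contracting* if $\|\Pi_{\Lambda m,m}\|\le\Lambda^{-\kappa}$. By (a), this fails with probability at most $Ce^{-cm}$.

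Let $i_*$ be the least index such that $[\Lambda^ik,\Lambda^{i+1}k)$ is contracting for all $i\ge i_*$. Then $\|\Pi_{n,k}\|\le C^{i_*+1}(k/n)^\kappa$ and $\mathbb P(i_*>i)\le Ce^{-c\Lambda^i}$. This proves (b). ∎

We record a consequence for the tabular case with $g>g_0$. Fix this $\Lambda$ for $M=A$, and call the intervals $[\Lambda^jn_0,\Lambda^{j+1}n_0)$ *blocks*. Define

$$T_{m,n}=\big\{\|G_{k,i}\|\le\Lambda^{2\kappa}(i/k)^\kappa\text{ for all }m\le i\le k\le n\big\}.$$

This event depends only on $Z_m,\dots,Z_{n-1}$. Since $\|G_{k,i}\|\le1$, it holds whenever all blocks contained in $[m,n)$ are contracting. Hence $\mathbb P(T_{m,n}^c)\le Ce^{-cm}$.

### A.2 Proof of Lemma 2

As in [3, 6], we first control the difference of the estimators. We begin with a deterministic estimate. Suppose that on $[m,n]$,

$$v_{k+1}=v_k+\alpha_ke_{X_k}\big(h_k-v_k(X_k)\big)+N_{k+1}-N_k,$$

where $N_m=0$, $\|N_k\|\le\eta'$ and $|h_k|\le\gamma\|v_k\|+p$. Suppose also that each pair receives total step size at least $a_0>0$ in each interval $[2^jm,2^{j+1}m)$ with $j<i$. With $\chi=\gamma+(1-\gamma)e^{-a_0}<1$, we claim that

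$$\|v_k\|\le\frac{p+2\eta'}{1-\gamma}+\eta'+\chi^i\|v_m\|\qquad(2^im\le k\le n).\tag{9}$$

To prove this, let $\tilde v=v-N$ and $w=(p+2\eta')/(1-\gamma)$. Each update moves one coordinate of $\tilde v$ toward a target of absolute value at most $\gamma\|\tilde v\|+(1-\gamma)w$. A bound $\|\tilde v\|\le w+e$ with $e\ge0$ therefore persists, and it keeps all later targets at most $w+\gamma e$ in absolute value. After one of the intervals, the bound improves to $w+\chi e$. This proves (9).

The definition of the greedy actions gives

$$\min_a(\theta^B_k-\theta^A_k)(S'_k,a)\le V^A_k-V^B_k\le\max_a(\theta^B_k-\theta^A_k)(S'_k,a),$$

so $|V_k^A-V_k^B|\le2\|d_k\|$. Also $V_k^A$ is within $2\|d_k\|$ of $\max_a\theta^A_k(S'_k,a)$. Thus $|V_k^A-V^*(S'_k)|\le\|y_k\|+3\|d_k\|$, and likewise for $V_k^B$.

Each of $q,d,y$ has the form above, with $N$ a martingale whose increments are $O(\alpha_k)$:

- For $q$, take $h_k=\gamma(\max_a\theta_k(S'_k,a)-V^*(S'_k))$ and $p=0$.
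- For $d$, take $h_k=\gamma(V_k^A-V_k^B)/2$ and $p=0$.
- For $y$, take $h_k=\gamma((V_k^A+V_k^B)/2-V^*(S'_k))$, and let $p$ be three times the maximum of $\|d_k\|$ on the time interval.

Fix $i$ and $\eta'$, and put $m=\lfloor n/4^i\rfloor$ and $a_0=g\min_x\mu(x)/4$. By Azuma's inequality and (8), the required bounds on the noise and on the visits fail with probability at most $Ce^{-cn}$. Apply (9) to $q$ and $d$ from time $m$, and then to $y$ from time $2^im$. All three norms at time $n$ are at most $C(\eta'+\chi^i)$, where this last $C$ does not depend on $i$ or $\eta'$. Taking $\eta'$ small and $i$ large proves the first claim. The second follows because all action gaps are positive. ∎

### A.3 Proof of Lemma 3

We split according to the last time $m$ at which something atypical happens. Such an event has probability $e^{-cm}$, but it moves $n$ times the final iterate by only $O(m)$. The constants below do not depend on $f$ or on the small parameter $a$.

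Call a block *bad* if it is not contracting or contains a wrong step. Let $\mathcal B_m\in\mathcal F_{m-1}$ be the event that the block with right endpoint $m$ is bad, and let $\mathcal B_{n_0}$ be the whole space. Lemmas 1 and 2 give $\mathbb P(\mathcal B_m)\le Ce^{-c_1m}$.

Let $J$ be the right endpoint of the last bad block that starts before $n$, with $J=n_0$ if there is none. By boundedness, the event $\{J\ge n\}$ contributes at most $Ce^{(Ca-c_1)n}\,\mathbb Ee^{nf(L_n)}$ to the left side of the lemma.

Fix $m<n$. On $\{J=m\}$, both $\mathcal B_m$ and $T_{m,n}$ hold, and the residuals vanish on $[m,n)$. Since $n(m/n)^\kappa\le m$, (2) gives

$$n\|q_n-L_n\|\le Cm,\qquad n\|y_n-L_n\|\le Cm+\|\tilde U\|.$$

Here we define, on the whole probability space,

$$\tilde U=\sum_{k=m}^{n-1}n\alpha_k\xi_kG_{n,k+1}K_k\tilde d_k,\qquad\tilde d_k=H_{k,m}d_m+\sum_{i=m}^{k-1}\alpha_i\xi_iH_{k,i+1}(b_i+A_iy_i).$$

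*Integrating the later coins.* Let $\mathbb E'$ denote expectation given $\mathcal D$ and the coins before $m$, and suppose that $T_{m,n}$ holds. The $y_i$ are bounded and predictable. By Azuma's inequality, the sum in $\tilde d_k$ is sub-Gaussian with variance parameter $C\sum_{i<k}i^{-2}(i/k)^{2\kappa}\le C/k$. Also $k\|H_{k,m}d_m\|^2\le Cm$. Therefore, for small $t\ge0$,

$$\mathbb E'\exp(tk\|\tilde d_k\|^2)\le Ce^{Ctm}.\tag{10}$$

Each coordinate of $\pm\tilde U$ has the form $\sum_k\xi_kh_k$, with $h_k$ predictable and

$$h_k^2\le Cw_k\,k\|\tilde d_k\|^2,\qquad w_k=(k/n)^{2\kappa-2}/k.$$

We have $\sum_kw_k\le C$ because $\kappa>1$. The process $\exp(2a\sum\xi_kh_k-2a^2\sum h_k^2)$ is a supermartingale. Apply the Cauchy–Schwarz inequality, then Jensen's inequality with weights proportional to $w_k$, and finally (10):

$$\mathbb E'e^{a\sum\xi_kh_k}\le\big(\mathbb E'e^{2a^2\sum h_k^2}\big)^{1/2}\le Ce^{Ca^2m}.$$

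Summing over coordinates and signs gives $\mathbb E'e^{a\|\tilde U\|}\le Ce^{Cam}$ on $T_{m,n}$.

*Removing the past.* On $T_{m,n}$ we have $n|f(L_n)-f(L_{n,m})|\le Cam$. So the contribution of $\{J=m\}$ is at most

$$Ce^{Cam}\,\mathbb E[\mathbf 1_{\mathcal B_m}Y],\qquad Y=\mathbf 1_{T_{m,n}}e^{nf(L_{n,m})}.$$

The variable $Y$ depends only on $Z_m,\dots,Z_{n-1}$. The nonzero values of $\mathbb P(Z_m=z)$ are bounded below uniformly in $m$, since the law of $Z_m$ converges to $\nu$. The Markov property therefore gives

$$\mathbb E[\mathbf 1_{\mathcal B_m}Y]\le C\,\mathbb P(\mathcal B_m)\,\mathbb EY\le Ce^{(Ca-c_1)m}\,\mathbb Ee^{nf(L_n)}.$$

For small $a$, the resulting bounds are summable over $m$. ∎

### A.4 Proof of Lemma 4

We use Stein's method of exchangeable pairs. See [13, 14] for its use in tail estimates.

*Step 1: a sub-Gaussian bound.* We show that, for all $\eta>0$,

$$\mathbb P\Big(\max_{n/2\le k\le n}\|L_k\|>\eta\Big)\le Ce^{-c\eta^2n}.\tag{11}$$

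Since $L$ is bounded, we may assume that $\eta$ is small and $\eta^2n$ is large. Put $m=\lceil\eta^2n\rceil$. On $T_{m,n}$, consecutive coefficients $\alpha_iG_{k,i+1}$ differ by $O(i^{-2}(i/k)^\kappa)$. Their total variation is therefore $O(1/k)$. Summation by parts gives

$$\|L_k\|\le\frac{Cm}n+\frac Cn\max_{m\le j<n}\Big\|\sum_{i=m}^jb_i\Big\|.$$

Now (8) and the bound on $\mathbb P(T^c_{m,n})$ prove (11). In particular, the upper tail bound in the lemma holds.

*Step 2: an exchangeable pair.* Let $h(t)=gt^{-1}u^\top t^{-g\bar A}$. By (4), $\int_0^1hBh^\top dt=u^\top\Sigma u>0$. The integrand is nonnegative and analytic, so its integral over $[1/2,1]$ is also positive.

For a window $\omega=(z_0,\dots,z_{\ell+1})$, resample $z_1,\dots,z_\ell$ from their conditional law given the two endpoints. Put

$$\Delta=\sum_{i=1}^\ell\big(b(z_i')-b(z_i)\big),\qquad\psi(\omega)=\mathbb E[\Delta\mid\omega],\qquad\Psi(\omega)=\mathbb E[\Delta\Delta^\top\mid\omega].$$

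Under stationarity, $\bar\psi=0$ and

$$\bar\Psi=2\ell B-2\,\mathbb E[vv^\top],\qquad v=\mathbb E\Big[\sum_{i=1}^\ell b(Z_i)\,\Big|\,Z_0,Z_{\ell+1}\Big].$$

The vector $v$ is bounded uniformly for large $\ell$. Indeed, if $\mathsf P$ is the transition matrix of the chain, the martingale property gives

$$\mathbb E[b(Z_i)\mathbf 1\{Z_{\ell+1}=z\}\mid Z_0]=\mathbb E\big[b(Z_i)\big(\mathsf P^{\ell+1-i}(Z_i,z)-\nu(z)\big)\mid Z_0\big].$$

This decays geometrically in $\ell-i$, while $\mathsf P^{\ell+1}(Z_0,z)\ge\nu(z)/2$. We can therefore fix $\ell$ such that $\int_{1/2}^1h\bar\Psi h^\top dt>0$.

Choose an integer $k$ uniformly from $[n/2,n-\ell]$. Resample $Z_k,\dots,Z_{k+\ell-1}$ given all other samples, and let $W'$ be the resulting value of $W$. The pair $(W,W')$ is exchangeable. Expanding the $\ell$ changed updates gives

$$W'-W=h_k\Delta+O(\|L_k\|+1/n),\qquad h_k=n\alpha_ku^\top G_{n,k+\ell}.$$

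The row vectors $h_k$ are bounded, and $h_{k+1}-h_k=O(1/n)$. In particular, $|W'-W|\le C$.

Let $\omega_k=(Z_{k-1},\dots,Z_{k+\ell})$ and $D=\mathbb E[W'-W\mid\mathcal D]$. Up to an error $O(\max_k\|L_k\|+1/n)$, the variable $D$ is the average over $k$ of $h_k\psi(\omega_k)$. Summation by parts, (8) and (11) give $\mathbb P(|D|>\eta)\le Ce^{-c\eta^2n}$. Hence, for some $c_2>0$,

$$\mathbb E\,e^{c_2nD^2}\le e.\tag{12}$$

Similarly, $\mathbb E[(W'-W)^2\mid\mathcal D]$ is the average of $h_k\Psi(\omega_k)h_k^\top$, up to an error of the same order. Lemma 1(a) lets us replace $h_k$ by $h(k/n)$, and (8) then lets us replace $\Psi$ by $\bar\Psi$. Thus, for some $c_3>0$,

$$\mathbb P\big(\mathbb E[(W'-W)^2\mid\mathcal D]<c_3\big)\le Ce^{-cn}.\tag{13}$$

*Step 3: a differential inequality.* Let $\sigma(x)=1/(1+e^{-ax})$. It satisfies

$$\tfrac a4e^{-a|x|}\le\sigma'(x)\le ae^{-a|x|},\qquad|\sigma(x)-\mathbf 1\{x>0\}|\le e^{-a|x|}.$$

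Put $F(w)=\mathbb E\sigma(W-w)$ and $\mathcal I(w)=\mathbb Ee^{-a|W-w|}$. Exchangeability gives

$$\mathbb E\big[(W'-W)\big(\sigma(W'-w)-\sigma(W-w)\big)\big]=-2\,\mathbb E[D\,\sigma(W-w)].$$

By (13) and $|W'-W|\le C$, the left side is at least $c\,\mathcal I(w)-Ce^{-c_4n}$.

For the right side, let $Y(w)=\sqrt{\log(e/F(w))}\ge1$. Apply Jensen's inequality under the probability density $\sigma(W-w)/F(w)$, and use (12). This gives $\mathbb E[|D|\sigma(W-w)]\le F(w)Y(w)/\sqrt{c_2n}$.

As long as $Y(w)^2\le c_4n/2$, the term $e^{-c_4n}$ is at most $CF(w)/\sqrt n$. In that range,

$$\mathcal I(w)\le\frac{CF(w)Y(w)}{\sqrt n},\qquad Y'(w)=\frac{-F'(w)}{2F(w)Y(w)}\le\frac{a\,\mathcal I(w)}{2F(w)Y(w)}\le\frac C{\sqrt n}.$$

By (11), $F(-C_2\sqrt n)\ge1/4$ for some constant $C_2$. Integrating from this point gives

$$Y(n\varepsilon)\le C(1+\varepsilon\sqrt n).$$

Choose $\varepsilon_0$ small and $N$ large, so that this bound is strictly below $\sqrt{c_4n/2}$ for $\varepsilon\le\varepsilon_0$ and $n\ge N$. By continuity, the integration is then valid throughout that range.

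We conclude that $F(n\varepsilon)\ge e^{-C(1+n\varepsilon^2)}$ and $\mathcal I(n\varepsilon)\le C(\varepsilon+n^{-1/2})F(n\varepsilon)$. After adjusting $\varepsilon_0$ and $N$ once more,

$$\mathbb P(W>n\varepsilon)\ge F(n\varepsilon)-\mathcal I(n\varepsilon)\ge F(n\varepsilon)/2.$$

The remaining two bounds of the lemma follow. ∎
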